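# COLUMN GENERATION FOR THE MINIMUM VOLUME COVERING ELLIPSOID OF ELLIPSOIDS CAN REQUIRE NEARLY $1/\epsilon$ SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yıldırım [*SIAM J. Optim.*, 17 (2006), pp. 621–641] showed that $O(n^2/\epsilon)$ first-order iterations give a $(1+\epsilon)$-approximation to the minimum volume covering ellipsoid of $m$ ellipsoids in $\mathbb{R}^n$, where $\epsilon\in(0,1)$. He raised the problem of bounding the number of subproblems solved by column generation. We consider the column generation method that solves each subproblem exactly, never discards a point, and adds either the farthest point of the input or the farthest point of every ellipsoid. It inherits the bound $O(n^2/\epsilon)$, and we prove that the exponent of $1/\epsilon$ is best possible. For each $\gamma\in(0,1)$ and each sufficiently small $\epsilon$, there are $m\le 2n$ full-dimensional ellipsoids in dimension $n\le(\log(1/\epsilon))^{O(1/\gamma)}$, and an admissible choice of directions in Yıldırım's initialization, for which the method solves more than $\epsilon^{-(1-\gamma)}$ subproblems. This rules out every worst-case bound of the form $\mathrm{poly}(m,n)\,\epsilon^{-\alpha}$ with $\alpha<1$. Our basic example consists of one ellipsoid and $O(n^2)$ points. With all these points in the initial working set, it can force $2^{\Omega(n)}$ subproblems for $\log(1/\epsilon)=O(n\log n)$. We work in the real number model.

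**Key words.** minimum volume covering ellipsoids, column generation, fully corrective Frank–Wolfe method, core sets, lower bounds

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

Let $\mathcal S$ be the convex hull of ellipsoids $\mathcal E_1,\dots,\mathcal E_m\subset\mathbb R^n$, and let $\mathrm{MVCE}(\mathcal S)$ be its minimum volume covering ellipsoid. This paper studies how many subproblems column generation needs in order to approximate $\mathrm{MVCE}(\mathcal S)$.

A finite set $\mathcal X\subset\mathcal S$ is an *$\epsilon$-core set* if

$$\operatorname{vol}\mathrm{MVCE}(\mathcal S)\le(1+\epsilon)\operatorname{vol}\mathrm{MVCE}(\mathcal X).$$

Building on Khachiyan [14] and on Kumar and Yıldırım [16], Yıldırım [20] computes such a set, together with a $(1+\epsilon)$-approximate covering ellipsoid, in $O(n^2/\epsilon)$ iterations. Each iteration finds the point of $\mathcal S$ farthest from a trial ellipsoid and performs a line search. Since this is slow for small $\epsilon$, section 7 of [20] proposes to study column generation and to bound the number of its subproblems. Column generation replaces the line search by an exact computation of the MVCE of the points collected so far. It is also known as the fully corrective Frank–Wolfe method, and it is a case of Kelley's cutting-plane method [13].

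There are good reasons to expect a better bound. Working-set methods perform well on finite point sets [19, 1]. On a finite set, both the away-step method [2] and adaptive discretization [18] converge linearly, at rates that depend on the instance. For general compact sets, [18] proves the rate $O(1/k)$. Moreover, John's theorem [10] gives an exact core set of at most $n(n+3)/2$ points, so core sets need not keep growing as $\epsilon\to0$. (See [4] for improved approximate core sets.)

The lower bounds known to us do not decide the question. Those for general linear-oracle methods, such as [9, 7], need a dimension at least proportional to the number of iterations. The low-dimensional example of Halbey et al. [8] concerns the Frank–Wolfe method without corrections. Two exponential examples are closer to ours. The example for Kelley's method in [17, section 3.3.2] uses unfavorable choices among the solutions of linear subproblems, whereas our subproblems have unique solutions. De Loera, Haddock, and Rademacher [6] proved that Wolfe's minimum norm point algorithm is exponential, but with an insertion rule that does not select the most violated point.

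We show that column generation does not improve the exponent of $1/\epsilon$, even if arbitrary polynomial factors in $m$ and $n$ are allowed. Our basic instance is one ellipsoid together with $O(n^2)$ points, all of which belong to the initial working set. For each $\gamma\in(0,1)$ and all small $\epsilon$, such an instance requires more than $\epsilon^{-(1-\gamma)}$ subproblems in a dimension polylogarithmic in $1/\epsilon$. Another choice of parameters requires more than $2^{(n-4)/6}$ subproblems (see Theorem 4.4 and Corollary 4.5). The first bound carries over to the setting of [20], with full-dimensional ellipsoids and the initialization used there, for a suitable choice of the directions that it leaves free (see Theorem 5.2). The delay is not caused by the stopping test: throughout these iterations, the working set fails to be an $\epsilon$-core set.

The proof makes the algorithm simulate a counter. Moving a contact point at one level puts $q$ contact points at the next level out of date, and the farthest point rule repairs those first. Recursive slowdowns of this kind go back to Klee and Minty [15] and, for priority rules, to Johnson [11]. Two further difficulties arise here. First, all old points remain available, so no contact point may come back near an earlier position. We therefore move the contact points along perturbed induced lattice paths, in the spirit of snake-in-the-box codes [12]. Second, to reach the exponent one, a level that multiplies the work by $q$ may cost only slightly more than a factor $q$ in accuracy. We achieve this by coupling consecutive levels through a Hadamard matrix.

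Section 2 states the algorithm and its upper bound. Section 3 analyzes the counter, and section 4 realizes it with one ellipsoid and a finite set. Section 5 treats the initialization and full-dimensional inputs, and section 6 lists open questions.

**1.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm, and likewise for the induced matrix norms. A *signed unit vector* is a coordinate vector or its negative. A Hadamard matrix is a square $\pm1$ matrix with orthogonal columns; one exists for every order that is a power of two. A point counts as a degenerate ellipsoid. If $\mathrm{MVCE}(\mathcal X)=\{x:(x-c)^TQ(x-c)\le1\}$, we put $f_{\mathcal X}(x):=(x-c)^TQ(x-c)$. A *farthest point* of a set is a maximizer of $f_{\mathcal X}$ on it.

## 2. Preliminaries

We use the following standard facts. The first is John's criterion [10, 3], and the second is the usual dual formulation [14, 16]. The third follows from uniqueness of the MVCE and compactness.

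**LEMMA 2.1.** *Let $\mathcal X\subset\mathbb R^n$ be compact with a full-dimensional convex hull.*

(i) *Suppose that $Q\succ0$ and $x^TQx\le1$ on $\mathcal X$. Suppose also that finitely many $x\in\mathcal X$ with $x^TQx=1$ carry weights $\nu_x\ge0$ such that $\sum\nu_xx=0$ and $\sum\nu_xxx^T=Q^{-1}$. Then $f_{\mathcal X}(x)=x^TQx$.*

(ii) *Let $M$ have maximum determinant among the convex combinations of the matrices $\binom x1\binom x1^T$, $x\in\mathcal X$. Then $\operatorname{vol}\mathrm{MVCE}(\mathcal X)/\sqrt{\det M}$ depends only on $n$, and $\binom x1^TM^{-1}\binom x1=1+nf_{\mathcal X}(x)$ for all $x\in\mathbb R^n$.*

(iii) *$\mathrm{MVCE}(\mathcal X)$ is continuous in $\mathcal X$ for the Hausdorff distance.*

The *initialization* of [20, Algorithm 3.1] has $n$ steps. Each step chooses an arbitrary nonzero linear functional that vanishes on the differences of the pairs already found. It records a maximizer and a minimizer of this functional over $\bigcup_i\mathcal E_i$. The output is the set of recorded points.

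**ALGORITHM 2.1** (column generation).

**Require:** Ellipsoids $\mathcal E_1,\dots,\mathcal E_m$, a number $\epsilon>0$, and a finite set $\mathcal X_0\subset\mathcal S$ with a full-dimensional convex hull.

For $k=0,1,2,\dots$:

1. Solve the subproblem: compute $\mathrm{MVCE}(\mathcal X_k)$.
2. Find a farthest point $x^i$ of each $\mathcal E_i$. Set $\epsilon_k\leftarrow\max_if_{\mathcal X_k}(x^i)-1$.
3. If $\epsilon_k\le(1+\epsilon)^{2/n}-1$, stop. Output $\mathcal X_k$ and the dilation of $\mathrm{MVCE}(\mathcal X_k)$ by $\sqrt{1+\epsilon_k}$ about its center.
4. Form $\mathcal X_{k+1}$ by adding to $\mathcal X_k$ any subset of $\{x^1,\dots,x^m\}$ that includes a point attaining $\epsilon_k$.

The output ellipsoid covers $\mathcal S$, so the algorithm can stop only at an $\epsilon$-core set. A *run* is an execution with any choices in steps 2 and 4. The next bound follows from the familiar observation that full correction gains at least as much as a line search (cf. [5]).

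**PROPOSITION 2.2.** *If $\epsilon\in(0,1)$ and $\mathcal X_0$ contains an output of the initialization, then every run solves $O(n^2/\epsilon)$ subproblems.*

*Proof.* Let $\Delta_k:=\log(\operatorname{vol}\mathrm{MVCE}(\mathcal S)/\operatorname{vol}\mathrm{MVCE}(\mathcal X_k))$. We have $0\le\Delta_k\le(n/2)\log(1+\epsilon_k)$, and $\Delta_0\le2n\log n$ by [20, Lemma 3.1]. Apply one line search step of [20] to optimal dual weights for $\mathcal X_k$. The resulting weights are feasible for $\mathcal X_{k+1}$, so $\Delta_k-\Delta_{k+1}$ is at least the gain in [20, Proposition 4.4]. These are the only estimates needed for the count in [20, Lemmas 4.5 and 4.6]. $\square$

## 3. A self-avoiding counter

Fix an integer $L\ge1$, and let $r$ be zero or a power of two. Define

$$q:=2r+4,\qquad d:=1+r(L-1),\qquad J:=qL+1,\qquad N:=Jd,$$

$$a:=\frac1{1000L^2},\qquad b:=\frac a{20\sqrt{qL}},\qquad \eta:=3a,\qquad \zeta:=2L\eta\le0.006.$$

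**3.1. Cells and targets.** The counter has $J$ *cells*. Level $0$ consists of one cell, denoted by $*$. Each level $i=1,\dots,L$ consists of four *carriers* $(i,1),\dots,(i,4)$ and $2r$ *detour cells* $(i,k,\pm)$, where $0\le k<r$. The cells $(i,k,\pm)$ have *label* $k$, and the carriers have label $0$. Each cell $j$ has a *position* $\xi_j\in\mathbb R^d$. Together the positions form a vector $\xi\in\mathbb R^N$.

Denote the coordinate vectors of $\mathbb R^d$ by $e^0$ and $e^{i,s}$, where $1\le i<L$ and $0\le s<r$. We say that $e^{i,s}$ has *layer* $i$ and *phase* $s$, and that $e^0$ has layer and phase $0$. Let $\Pi_i$ be the projection onto the layers below $i$. Let $U_{i,k}$ map each coordinate vector of phase $s$ and layer below $i$ to $e^{i,(s+k)\bmod r}$, and map the other coordinate vectors to zero. Then

$$\|U_{i,k}\|_1\le1,\qquad\|U_{i,k}^T\|_1\le L,\qquad\|U_{i,k}\|\le\sqrt L.\tag{1}$$

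Let $H=(H_{lk})_{0\le l,k<r}$ be a Hadamard matrix. The *target* of $*$ is $0$, and the target of each cell of level $1$ is $\xi_*$. For $1\le i<L$, the target of a cell of level $i+1$ and label $l$ is

$$\Pi_i\sum_{c=1}^4\xi_{(i,c)}+\sum_{k=0}^{r-1}H_{lk}U_{i,k}\bigl(\xi_{(i,k,+)}-\xi_{(i,k,-)}\bigr).\tag{2}$$

The second sum is absent if $r=0$. Let $C$ be the $N\times N$ matrix for which $(C\xi)_j$ is the target of $j$.

**LEMMA 3.1.** $\|C\|\le3\sqrt{qL}$.

*Proof.* Since $C$ maps each level to the next, we may consider one level at a time. The map from level $0$ has norm $\sqrt q$.

The two terms of (2) are orthogonal and involve disjoint sets of cells. Summed over the $q$ targets, the squared norms of the first terms total at most $4q\sum_c\|\xi_{(i,c)}\|^2$. Each label occurs at most six times, and $H^THH$ need not be considered beyond the identity $H^TH=rI$. By (1), the second terms therefore contribute at most $12rL\sum_{k,\pm}\|\xi_{(i,k,\pm)}\|^2$. Both coefficients are at most $9qL$. $\square$

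**3.2. Moves.** Divide level $i\ge1$ into five groups, in the order

$$\{(i,1)\},\quad\{(i,k,+)\}_k,\quad\{(i,2),(i,3)\},\quad\{(i,k,-)\}_k,\quad\{(i,4)\}.\tag{3}$$

Give their cells the *ranks* $5i-1,\dots,5i-5$, respectively.

Initially $\xi_*=e^0$, and all other positions are zero. The cells of level $1$ are *pending*, and those of higher levels are *settled*. The cell $*$ never moves. A *move* does the following:

1. It selects a pending cell $j$ of maximum rank.
2. It replaces $\xi_j$ by any vector within $\ell_1$-distance $\eta$ of the target of $j$.
3. It makes $j$ settled and makes all cells of the next level, if there is one, pending.

A state is *reachable* if it results from a finite sequence of moves.

A cell moves only when all higher levels are settled. Hence the moves of each level come in *rounds* of $q$ moves, in the order (3), and the targets of that level are constant during a round. A move at level $1$ and the moves it triggers number $1+q+\dots+q^{L-1}$. It follows that *the last move at level $1$ is preceded by exactly $q^L-1$ moves*.

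The next lemma shows that the current position of a cell is always closer to its target than any of its former positions.

**LEMMA 3.2.** *In a reachable state, let $\lambda:=C\xi-\xi$. The following hold for every $j\ne*$.*

(i) *If $j$ is settled, then $\|\lambda_j\|_1\le\eta$. If $j$ is pending, then $\lambda_j$ is within $\ell_1$-distance $\zeta$ of a signed unit vector.*

(ii) *Every former position $\xi'$ of $j$ satisfies $\|(C\xi)_j-\xi'\|\ge\|\lambda_j\|+1/4$.*

(iii) $\|\xi_j\|_1\le4^Lq$.

*Proof.* For a given level $i$, let $z^l_0=0,z^l_1,z^l_2,\dots$ be the successive targets for label $l$. At level $1$, this sequence is $0,e^0$. After its $t$th move, a cell of label $l$ is within $\ell_1$-distance $\eta$ of $z^l_t$. We prove two statements by induction on $i$.

(A) For each $t$, there is a coordinate vector $e$ of layer below $i$, independent of $l$, such that $z^l_{t+1}-z^l_t$ is within $\ell_1$-distance $2(i-1)\eta$ of $e$ or $-e$.

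(B) If $|t-t'|\ge2$, then $\|z^l_t-z^l_{t'}\|\ge4/3$.

Both are clear for $i=1$. Assume them for a level $i<L$, and consider the round in which its cells go from time $t$ to time $t+1$. Let $e$ be given by (A), and let $s$ be its phase. Each cell is displaced by $\pm e$, with an $\ell_1$-error of at most $2i\eta\le\zeta$. By (1) and (2), a carrier move changes each target of level $i+1$ by $\pm e$, and a move of $(i,k,\pm)$ changes it by $\pm e^{i,(s+k)\bmod r}$, with the same error bound. This proves (A) for level $i+1$.

For (B), consider two values of a target of level $i+1$. Suppose that they are separated by $n_1$ carrier moves and $n_2$ detour moves of level $i$, where $n_1+n_2\ge2$.

*Case 1: $n_1\le1$.* Any two successive groups of detour moves are separated by two carrier moves. Thus the $n_2$ detour moves belong to one group of one round. They change the layer-$i$ part of the target by a sum $v$ of $n_2$ signed unit vectors in distinct coordinates, plus an error of $\ell_1$-norm at most $\zeta n_2$. Taking the inner product with $v$ shows that this change has Euclidean norm at least $(1-\zeta)\sqrt{n_2}$. The lower layers change by at least $(1-\zeta)n_1$. The total distance is therefore at least $(1-\zeta)\sqrt2>4/3$.

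*Case 2: $n_1\ge2$.* Write $z_t$ for the targets $z_t^0$ of level $i$. After $4t+c$ carrier moves, where $0\le c\le4$, the first term of (2) is within $4\eta$ of

$$4z_t+c(z_{t+1}-z_t).$$

Let $\pi$ and $\pi'$ be these points at the two moments considered. It suffices to prove $\|\pi-\pi'\|\ge1.4$, because $1.4-8\eta>4/3$.

Suppose first that their indices $t$ are equal or consecutive. Then $\pi'-\pi=c\Delta+c'\Delta'$, where $c,c'\ge0$, $c+c'=n_1$, and $\Delta,\Delta'$ are consecutive increments of $(z_t)$. (The second term is absent for equal indices.) By (B), the signed unit vectors approximating $\Delta$ and $\Delta'$ are not opposite. Hence

$$\|\pi-\pi'\|\ge\sqrt{c^2+c'^2}-\zeta n_1\ge n_1(2^{-1/2}-\zeta)\ge1.4.$$

Otherwise, $\pi/4\in[z_t,z_{t+1}]$ and $\pi'/4\in[z_{t'},z_{t'+1}]$ with $t'\ge t+2$. Write these points as the means of independent random endpoints $Z,Z'$ of the two segments. By (A) and (B), we have $\|Z-Z'\|\ge1-\zeta$, and both segments have length at most $1+\zeta$. Therefore

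$$\frac{\|\pi-\pi'\|^2}{16}=\mathbb E\|Z-Z'\|^2-\mathbb E\|Z-\mathbb EZ\|^2-\mathbb E\|Z'-\mathbb EZ'\|^2\ge(1-\zeta)^2-\frac{(1+\zeta)^2}2>\frac14.$$

This completes the induction.

Now let $j$ have label $l$, and suppose that it has moved $t$ times. Its target is $z^l_t$ if it is settled and $z^l_{t+1}$ if it is pending. Thus (A) gives (i). Each former position is within $\eta$ of some $z^l_{t'}$ with $t'<t$. Its distance from the target is at least $1-\zeta-\eta$ in the settled case and at least $4/3-\eta$ in the pending case. This gives (ii).

Finally, the cells $(i,k,\pm)$ share their targets, and their numbers of moves differ by at most one. Their positions are therefore within $\ell_1$-distance $2$. If $R_i$ is the largest $\ell_1$-norm of a position that has occurred at level $i$, then $R_1\le q$ and, by (2), $R_{i+1}\le4R_i+q$. This gives (iii). $\square$

The matrix $C$ transmits motion in one direction only, whereas contact points of an MVCE will interact through a symmetric matrix. A diagonal scaling reconciles the two. Let $B$ multiply the positions of level $i$ by $b^i$, and define

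$$K:=\frac{(1+a)(I-bC)^T(I-bC)-I}{a},\qquad\varphi(\xi):=-aB^{-1}KB\xi.\tag{4}$$

**LEMMA 3.3.** *We have $\frac12I\preceq K\preceq\frac32I$ and*

$$\varphi(\xi)=\xi+(1+a)(I-b^2C^T)(C\xi-\xi).\tag{5}$$

*In a reachable state, $\|\varphi(\xi)_j-(C\xi)_j\|_1\le2a$ for all $j\ne*$.*

*Proof.* Lemma 3.1 gives $b\|C\|\le3a/20$. Hence

$$\|K-I\|\le\frac{1+a}a\bigl(2b\|C\|+b^2\|C\|^2\bigr)\le\frac12.$$

Identity (5) follows from $B^{-1}CB=C/b$ and $B^{-1}C^TB=bC^T$. It yields

$$\varphi(\xi)_j-(C\xi)_j=a\lambda_j-(1+a)b^2(C^T\lambda)_j.$$

By (1) and Lemma 3.2(i), the $\ell_1$-norm of this vector is at most $(1+\zeta)(a+(1+a)b^2qL)\le2a$. $\square$

## 4. The lower bound

We now construct an instance on which each iteration of Algorithm 2.1 performs one move of the counter.

**4.1. The instance.** Let $n:=J+1+2N\le2q^2L^2$. Split $\mathbb R^n$ into one *block* $\mathbb R\times\mathbb R^d$ for each cell and one further block $\mathbb R\times\mathbb R^N$, indexed by $0$. The first coordinate of a block is its *head*, and the others form its *tail*. The tails together form $\mathbb R^N\times\mathbb R^N$, with the tail of block $0$ listed last.

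Put $\Lambda:=4^Ln$. We write $\tilde O(x)$ for a scalar, vector, or matrix of norm at most $\Lambda^cx$, where $c$ is an absolute constant. For example, $1/a$, $C$, and every reachable $\xi$ are $\tilde O(1)$. By (5), so is $\varphi(\xi)$.

Let $\mu:=\Lambda^{-c_0}$, where $c_0$ is a large absolute constant. The finitely many exponents implicit in the estimates below do not depend on $c_0$. We can therefore choose $c_0$ so that every term $\tilde O(\sqrt\mu)$ or $\tilde O(\mu)$ that occurs has norm less than $a/(10n)$.

Set $\kappa_*:=1$. For $j\ne*$, let

$$1+\frac{\operatorname{rank}(j)}{5L}<\kappa_j<1+\frac{\operatorname{rank}(j)+1/2}{5L}.\tag{6}$$

These inequalities define an open box $\mathcal K$, on which all our estimates will be uniform. Put $h:=\mu b^L$. For a cell $j$ of level $i$, define

$$w_j:=\frac{\mu b^{2i}}{\kappa_j},\qquad\sigma_j:=\frac{w_j}{2a},\qquad\beta_j:=\frac1{1+w_j},\qquad\rho_j:=\kappa_j\sqrt{2a\mu}\,b^{L-i}.$$

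Since $1\le\kappa_j\le2$, we have

$$\sigma_j\rho_j^2=\kappa_jh^2,\qquad w_j\rho_j=\sqrt{2a\mu}\,hb^i,\qquad\rho_j^2\le\mu,\qquad\frac{h^2}{2\mu}\le w_j\le\mu.\tag{7}$$

Set $\beta_0:=1$, and let $\beta$ be the sum of the $\beta_j$ over all blocks.

*The ellipsoid.* Let $\mathcal E:=\{x:x^TQ_{\mathcal E}x\le1\}$, where $Q_{\mathcal E}$ is diagonal. It equals $4I$ on blocks $0$ and $*$, and it equals $\operatorname{diag}(\beta_j,(1+\sigma_j)I)$ on every other block $j$. For each cell $j$ and each $u\in\mathbb R^d$, let $y_j(u)$ be the vector supported on block $j$ and equal there to

$$\frac{(1,u)}{\sqrt{\beta_j+(1+\sigma_j)\|u\|^2}}.$$

For $j\ne*$, this is a boundary point of $\mathcal E$. The position $\xi_j$ will be represented by $\pm y_j(\rho_j\xi_j)$.

*The points.* Let $G:=K/2$, and let $D$ be the $N\times N$ diagonal matrix equal to $(1+w_j)I$ on the tail of cell $j$. By Lemma 3.3, $G^{1/2}DG^{1/2}\prec I$. Define

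$$A:=\begin{bmatrix}G^{1/2}\\(I-G^{1/2}DG^{1/2})^{1/2}\end{bmatrix},\qquad\hat D:=\begin{bmatrix}D&0\\0&I\end{bmatrix},\qquad\mathcal G:=\operatorname{range}A.$$

Then $A^T\hat DA=I$ and $\|A\|\le1$. Let $v^1,\dots,v^N$ be an orthonormal basis of $\mathcal G^\perp$. Choose $J+1$ columns of a Hadamard matrix of order less than $2(J+1)$, and index them by the blocks. Let $\mathcal P_0$ consist of the following points and their negatives:

(I) the tail coordinate vectors $e$, and the vectors $(e\pm e')/\sqrt2$ for distinct tail coordinate vectors $e,e'$ of the same block;

(II) the vectors whose $j$th block is $\varsigma_j(1,v_j)/\sqrt{1+\beta}$ for every $j$, where $v\in\{\pm v^1,\dots,\pm v^N\}$ and $\varsigma$ is a row of the chosen columns.

Let $y_0$ be one half of the head coordinate vector of block $0$. The input consists of $\mathcal E$ and the $O(n^2)$ points of

$$\mathcal P:=\mathcal P_0\cup\{\pm y_0,\ \pm y_*(\rho_*e^0)\}\cup\{\pm y_j(0):j\text{ is a cell},\ j\ne*\}.$$

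The role of $\mathcal P_0$ is to couple the blocks. All its points satisfy $x^TQx=1$ whenever $Q$ is block diagonal with blocks

$$Q_j=\begin{bmatrix}\alpha_j&g_j^T\\g_j&I\end{bmatrix},\qquad\text{where}\quad\sum_j\alpha_j=\beta\quad\text{and}\quad g=(g_j)_j\in\mathcal G.\tag{8}$$

**4.2. Solving the subproblems.** Consider a sequence of moves ending in a state $\xi$. We say that $\mathcal X$ *records* this sequence if it consists of $\mathcal P$ and, for each move, one of the two points $\pm y_j(\rho_j\xi')$. Here $j$ is the cell moved and $\xi'$ is its new position. Write $u_j:=\rho_j\xi_j$ for the scaled current positions.

**LEMMA 4.1.** *If $\mathcal X$ records a sequence of moves, then $f_{\mathcal X}(x)=x^TQx$, where $Q=I+\tilde O(\mu)$ has the form* (8). *Moreover, the following hold.*

(i) *For each cell $j$, put $\psi_j:=g_j/(\sigma_j\rho_j)$. Then, for all $u\in\mathbb R^d$,*

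$$f_{\mathcal X}(y_j(u))-1=\frac{\sigma_j\bigl(\|u_j-\rho_j\psi_j\|^2-\|u-\rho_j\psi_j\|^2\bigr)}{\beta_j+(1+\sigma_j)\|u\|^2}.\tag{9}$$

*If $j\ne*$, then $\|\psi_j-(C\xi)_j\|_1\le5a/2$.*

(ii) *The weights in Lemma* 2.1(i) *can be chosen so that, for each cell $j$, one of $\pm y_j(u_j)$ has weight $(1+\tilde O(\mu))w_j$.*

(iii) *$Q$ is determined by $\xi$ and $\kappa$. If $\xi$ is a real analytic function of $\kappa\in\mathcal K$ with reachable values, then $Q$ is real analytic in $\kappa$.*

*Proof.* We first construct $Q$. For $g\in\mathcal G$, define

$$\alpha_j:=\beta_j-2g_j^Tu_j+\sigma_j\|u_j\|^2\quad(j\ne0),\qquad\alpha_0:=\beta-\sum_{j\ne0}\alpha_j.$$

With this choice, $y_j(u)^TQy_j(u)-1$ equals the right-hand side of (9). Put $u_0:=0$ and $w_0:=0$. For all blocks $j$, define

$$s_j:=\alpha_j-\|g_j\|^2,\qquad w_j':=\frac1{s_j}-\frac1{s_0},\qquad t_j:=\frac{g_j}{s_j}+w_j'u_j.$$

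We seek $g\in\mathcal G$ such that $t=(t_j)_j$ lies in $\mathcal G^\perp$.

Let $\bar g:=-AA^T(w_ju_j)_j$. The upper left block of $AA^T$ is $K/2$. Thus (4) and (7) give

$$\bar g_j=\sigma_j\rho_j\varphi(\xi)_j\quad(j\ne0),\qquad\bar g=\tilde O(h\sqrt\mu).\tag{10}$$

Suppose that $g\in\mathcal G$ and $\|g-\bar g\|\le h^2$. By (7) and (10), both $u_j$ and $g$ are $\tilde O(\sqrt\mu)$, while $g_j^Tu_j$, $\sigma_j\|u_j\|^2$, and $\|g\|^2$ are $\tilde O(h^2)$. Consequently,

$$s_j=\beta_j+\tilde O(h^2),\qquad w_j'=w_j+\tilde O(h^2),\qquad t=\hat Dg+(w_ju_j)_j+\tilde O(h^2\sqrt\mu).\tag{11}$$

Since $AA^T\hat Dg=g$, we obtain

$$g-AA^Tt=\bar g+\tilde O(h^2\sqrt\mu).$$

Hence the continuous map $g\mapsto g-AA^Tt$ sends the ball $\{g\in\mathcal G:\|g-\bar g\|\le h^2\}$ into itself. By Brouwer's theorem it has a fixed point, at which $t\in\mathcal G^\perp$. Fix this $g$. Then $Q=I+\tilde O(\mu)$ and $t=\tilde O(\mu)$. By (7) and (11), $w_j'=(1+\tilde O(\mu))w_j>0$ for every cell $j$.

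Next, we check that $x^TQx\le1$ on $\mathcal X$. By (7), $\sigma_j\rho_j\ge h^2/\sqrt\mu$, so $\|\psi_j-\varphi(\xi)_j\|\le\sqrt\mu$. Lemma 3.3 now gives the estimate for $\psi_j$ in (i). By Lemma 3.2(ii), every former position of $j$ is farther from $\psi_j$ than $\xi_j$ is. The right-hand side of (9) is therefore negative at the former points and zero at the current point. The points of $\mathcal P_0$ satisfy $x^TQx=1$, and $y_0^TQy_0<1$.

We now construct the weights. The blocks of $Q^{-1}$ satisfy

$$Q_j^{-1}=w_j'\binom1{u_j}\binom1{u_j}^T+Z_j,\qquad Z_j:=\begin{bmatrix}1/s_0&-t_j^T\\-t_j&I+g_jg_j^T/s_j-w_j'u_ju_j^T\end{bmatrix}.$$

For each cell $j$, choose $\hat y_j\in\mathcal X\cap\{\pm y_j(u_j)\}$ and give it the weight

$$\nu_j:=w_j'\bigl(\beta_j+(1+\sigma_j)\|u_j\|^2\bigr)=(1+\tilde O(\mu))w_j.$$

This accounts for the rank-one terms. It remains to represent $Z:=\operatorname{diag}(Z_j)=I+\tilde O(\mu)$ using $\mathcal P_0$.

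Let $T(v)$ be block diagonal with blocks $\binom1{v_j}\binom1{v_j}^T$. Averaging $xx^T$ over the rows $\varsigma$ in (II) gives $T(v)/(1+\beta)$. Consider

$$Z':=\sum_{k=1}^N\ \sum_{v=\pm v^k}\frac12\Bigl(\frac1{Ns_0}-v^Tt\Bigr)T(v).$$

Its coefficients are positive. Since $t\in\mathcal G^\perp$, the matrices $Z$ and $Z'$ agree in all head rows and columns. On the tail of block $j$, their difference is

$$I+\tilde O(\mu)-\frac{R_j}{Ns_0},$$

where $R_j$ is a principal submatrix, of order at most $N$, of the orthogonal projection onto $\mathcal G^\perp$. Each row of $R_j$ has $\ell_1$-norm at most $\sqrt N$, and $N\ge5$. The difference is thus diagonally dominant with a positive diagonal. Such a matrix is a nonnegative combination of the matrices $xx^T$ with $x$ of type (I).

We have shown that $Z=\sum_{x\in\mathcal P_0}\nu_xxx^T$ with $\nu_x\ge0$, and we may assume $\nu_x=\nu_{-x}$. Let $\bar y:=\sum_j\nu_j\hat y_j=\tilde O(\mu)$. For $x\in\mathcal P_0$, replace $\nu_x$ by $\nu_x(1-x^TZ^{-1}\bar y)\ge0$. By symmetry, the second moment of these weights remains $Z$, and their first moment becomes $-\bar y$. Lemma 2.1(i) now identifies the MVCE, which proves (i) and (ii).

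Finally, the gradient of $\Phi(g):=\sum_j\log s_j$ is $-2t$. Each $s_j$ is an affine function of $g$ minus $\|g_j\|^2$. Hence $\Phi$ has a negative definite Hessian on the convex domain where all $s_j>0$. Our $g$ is therefore the unique critical point of $\Phi$ on $\mathcal G$, and it is nondegenerate. Since $A$ is analytic in $\kappa$, the analytic implicit function theorem gives (iii). $\square$

For a cell $j\ne*$, let $\chi_j$ be the maximum of $f_{\mathcal X}-1$ over the points of $\mathcal E$ supported on block $j$.

**LEMMA 4.2.** *In the setting of Lemma* 4.1, *$1+\chi_j$ is a simple eigenvalue of the $j$th block of $Q_{\mathcal E}^{-1}Q$. The maximum $\chi_j$ is attained exactly at two points $\pm y_j(\rho_j\xi_j^+)$, and*

$$\|\xi_j^+-(C\xi)_j\|_1\le\eta.\tag{12}$$

*If $j$ is settled, then $\chi_j\le h^2/2$. If $j$ is pending, then*

$$|\chi_j/h^2-\kappa_j|\le40aL=\frac1{25L}.\tag{13}$$

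*Proof.* The number $1+\chi_j$ is the largest eigenvalue of the stated block. Taking $u=u_j$ in (9) shows that $\chi_j\ge0$. On the tail of block $j$, which has codimension one in the block, $Q-Q_{\mathcal E}$ is negative definite. Hence the largest eigenvalue is simple, and its eigenvector has a nonzero head.

Evaluating (9) at $u=\rho_j\psi_j$ gives a lower bound on $\chi_j$. Bounding the denominator below by $\beta_j$ gives an upper bound. Together they yield

$$\chi_j=(1+\tilde O(\mu))\,\kappa_jh^2\|\xi_j-\psi_j\|^2.$$

By Lemmas 3.2(i) and 4.1(i), $\|\xi_j-\psi_j\|$ is at most $6a$ if $j$ is settled, and is within $9aL$ of one if $j$ is pending. This proves both estimates for $\chi_j$.

The stationarity condition for (9) reads

$$\xi_j^+=\frac{\sigma_j}{\sigma_j+\chi_j(1+\sigma_j)}\,\psi_j.$$

By (7), $\chi_j/\sigma_j=\tilde O(\mu)$. Thus $\xi_j^+=\psi_j+\tilde O(\mu)$, which gives (12). $\square$

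If the largest $\chi_j$ were attained in two blocks, a farthest point of $\mathcal E$ could mix them. We use the freedom in (6) to exclude this.

**LEMMA 4.3.** *There is a $\kappa\in\mathcal K$ with the following property. In every run from $\mathcal X_0=\mathcal P$, with the stopping test omitted, and for every $k<q^L$, the set $\mathcal X_k$ records a sequence of $k$ moves and all farthest points of the input lie in $\mathcal E$.*

*Proof.* Consider a list of fewer than $q^L$ cells that obeys the rank rule. This condition does not involve the positions or $\kappa$. Move the listed cells in turn, each to the position $\xi_j^+$ of Lemma 4.2. By (12), these are legitimate moves for every $\kappa\in\mathcal K$. By Lemma 4.1(iii), simplicity of the eigenvalues, and induction, the final positions and the final values $\chi_j$ are analytic in $\kappa$.

Let $j,j'$ be distinct pending cells of equal rank in the final state. The difference $\kappa_j-\kappa_{j'}$ can be arbitrarily close to $1/(10L)$, which exceeds $2/(25L)$. By (13), $\chi_j-\chi_{j'}$ is not identically zero on $\mathcal K$. Its zero set therefore has measure zero. There are finitely many lists and pairs, so we can choose $\kappa$ outside all these zero sets.

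Now argue by induction on $k$, assuming that $\mathcal X_k$ records the moves of such a list. Since $k<q^L$, some cell is pending. By (6) and Lemma 4.2, the largest $\chi_j$ is positive and belongs to a pending cell of maximum rank. By the choice of $\kappa$, this cell $j$ is unique.

The matrices $Q$ and $Q_{\mathcal E}$ are block diagonal, and the eigenvalues of $Q_{\mathcal E}^{-1}Q$ on blocks $0$ and $*$ are less than one. Hence the farthest points of $\mathcal E$ are exactly $\pm y_j(\rho_j\xi_j^+)$. The rest of the input already belongs to $\mathcal X_k$. Step 4 therefore adds just one new point, and this point records the next move. $\square$

**4.3. Counting the subproblems.** It remains to show that the volume stays away from its optimal value until the last move at level $1$.

**THEOREM 4.4.** *There is an absolute constant $c$ with the following property. Let $L\ge1$, let $r$ be zero or a power of two, and put $q:=2r+4$. There are an ellipsoid $\mathcal E$ and a set $\mathcal P$ of $O(n^2)$ points in dimension $n\le2q^2L^2$ such that, whenever*

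$$0<\epsilon\le n^{-c}(cqL^5)^{-L},\tag{14}$$

*every run of Algorithm* 2.1 *from $\mathcal X_0=\mathcal P$ solves more than $q^L$ subproblems. In fact, no $\mathcal X_k$ with $k<q^L$ is an $\epsilon$-core set. If $r=0$, then $n=12L+4$.*

*Proof.* Choose $\kappa$ by Lemma 4.3, and omit the stopping test. Since the working sets increase, it suffices to show that $\mathcal X_k$ is not an $\epsilon$-core set for $k=q^L-1$. At this moment, a cell $j$ of level $1$ is pending.

Let $Q$ and the weights be given by Lemma 4.1. The weights sum to $\operatorname{trace}(QQ^{-1})=n$. Put $y:=y_j(u_j)$ and $y^+:=y_j(\rho_j\xi_j^+)$. Transfer the weight $\nu=(1+\tilde O(\mu))w_j$ from $\pm y$ to $y^+$. The second moment becomes

$$M:=Q^{-1}+\nu\bigl(y^+(y^+)^T-yy^T\bigr)\succeq0.$$

The determinant formula for a rank-two update gives

$$\det(QM)=1+\nu\chi_j-\nu^2\Gamma,\qquad\Gamma:=(y^+)^TQy^+-(y^TQy^+)^2.$$

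Here $\Gamma$ is the squared distance, in the norm defined by $Q$, from $y^+$ to the line spanned by $y$. Subtracting the multiple of $y$ that cancels the head of $y^+$, and using (12) and (7), we find

$$\Gamma\le\frac{\rho_j^2\|\xi_j^+-\xi_j\|^2}{\beta_j}\le2\rho_j^2\le\frac{8ah^2}{w_j}.$$

By (13), $\chi_j\ge0.96h^2$. Therefore

$$\det(QM)\ge1+w_jh^2/2\ge1+\mu^3b^{2L+2}/4.$$

Since $\mathcal S=-\mathcal S$, its MVCE has the form $\{x:x^TQ^*x\le1\}$. The transferred weights are supported on $\mathcal S$, so $\operatorname{trace}(Q^*M)\le n$. The arithmetic–geometric mean inequality gives $\det(Q^*M)\le1$. Consequently,

$$\frac{\operatorname{vol}\mathrm{MVCE}(\mathcal S)}{\operatorname{vol}\mathrm{MVCE}(\mathcal X_k)}\ge\sqrt{\det(QM)}>1+\frac{\mu^3b^{2L+2}}{10}.$$

Finally, $b^{-2}=4\cdot10^8qL^5$, $\mu^{-1}=(4^Ln)^{c_0}$, and $qL\le n$. Hence $\mu^3b^{2L+2}/10\ge n^{-c}(cqL^5)^{-L}$ for a suitable absolute constant $c$. $\square$

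**COROLLARY 4.5.** *For inputs consisting of one ellipsoid and $O(n^2)$ points, with $\mathcal X_0$ equal to the set of input points, the following hold.*

(i) *For each $\gamma\in(0,1)$ and all sufficiently small $\epsilon$, there is an input with $n\le(\log(1/\epsilon))^{27/\gamma}$ on which every run solves more than $\epsilon^{-(1-\gamma)}$ subproblems.*

(ii) *For each $n=12L+4$ with $L\ge1$, there are an input and an $\epsilon$ with $\log(1/\epsilon)=O(n\log n)$ for which every run solves more than $2^{(n-4)/6}$ subproblems.*

*Proof.* Part (ii) is the case $r=0$ of Theorem 4.4. For (i), put $\ell:=\log(1/\epsilon)$. Let $r$ be the least power of two that is at least $\ell^{12/\gamma}$, and let $L:=\lceil(1-\gamma)\ell/\log q\rceil$. Then $q^L\ge\epsilon^{-(1-\gamma)}$. For large $\ell$, we have $L\le\ell$ and $n\le2q^2L^2\le\ell^{27/\gamma}$. We also have $cL^5\le\ell^6\le q^{\gamma/2}$, so

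$$\log\bigl(n^c(cqL^5)^L\bigr)\le(1-\gamma)(1+\gamma/2)\ell+O(\gamma^{-1}\log\ell)\le\ell.$$

Thus (14) holds. $\square$

*Remark 1.* The weights $w_j$ shrink by about $b^2$ per level, and Lemma 3.3 requires $b\|C\|=O(a)$. The Hadamard matrix keeps $\|C\|^2$ of order $qL$, although each cell drives $q$ others. This is why $q$ appears only to the first power inside the parentheses in (14).

## 5. Extension to full-dimensional ellipsoids

We now remove two differences between Theorem 4.4 and the setting of [20]. The initial working set will be just an output of the initialization, and every input ellipsoid will be full-dimensional.

**LEMMA 5.1.** *In the instance of section* 4, *each point of $\mathcal P$ is the unique maximizer of some linear functional over $\mathcal S$. Moreover, the initialization can use the coordinate functionals, in a suitable order. Their maximizers and minimizers are unique and belong to $\mathcal P$.*

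*Proof.* Take $\alpha_j=\beta_j$ and $g=0$ in (8). The resulting ellipsoid contains $\mathcal E$ and $\mathcal P$, and its boundary contains $\mathcal P_0$. Its tangent hyperplanes therefore expose the points of $\mathcal P_0$.

Each tail coordinate is uniquely maximized at its coordinate vector. The head coordinate of a cell $j\ne*$ is uniquely maximized at $y_j(0)$. The head coordinates of blocks $*$ and $0$ are uniquely maximized at $y_*(\rho_*e^0)$ and $y_0$, respectively, because $(1+\beta)^{-1/2}<1/2$. The minimizers are the negatives of these points. This exposes the rest of $\mathcal P$. If the tail coordinates are used first, then each functional vanishes on all earlier differences. $\square$

**THEOREM 5.2.** *For each $\gamma\in(0,1)$ and all sufficiently small $\epsilon$, there are $m\le2\hat n$ full-dimensional ellipsoids in dimension $\hat n\le(\log(1/\epsilon))^{55/\gamma}$, and a possible output $\mathcal X_0$ of the initialization, such that every run of Algorithm* 2.1 *from $\mathcal X_0$ solves more than $\epsilon^{-(1-\gamma)}$ subproblems. No $\mathcal X_k$ with $k<\epsilon^{-(1-\gamma)}$ is an $\epsilon$-core set.*

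*Proof.* Take the instance of Corollary 4.5(i), and write $\mathcal P=\{x^1,\dots,x^p\}$. Embed it in $\mathbb R^n\times\mathbb R^p$, and add the $p$ new coordinate vectors $z^1,\dots,z^p$ as input points. The dimension $\hat n=n+p=O(n^2)$ and the number $m=2p+1$ of input sets satisfy the stated bounds. For $\mathcal X\subset\mathbb R^n$, put $\hat{\mathcal X}:=\mathcal X\cup\{z^1,\dots,z^p\}$.

We first check that the added points preserve the lower bound. In Lemma 2.1(ii), subtract the sum of the $p$ new coordinates from the last coordinate. The lifted new points become coordinate vectors orthogonal to the lifted old points, so the determinant splits. Each $z^i$ has optimal weight $1/(\hat n+1)$. The other optimal weights are those of $\mathcal X$, multiplied by $(n+1)/(\hat n+1)$. Thus $\operatorname{vol}\mathrm{MVCE}(\hat{\mathcal X})/\operatorname{vol}\mathrm{MVCE}(\mathcal X)$ does not depend on $\mathcal X$, and

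$$\frac{1+\hat nf_{\hat{\mathcal X}}(x)}{\hat n+1}=\frac{1+nf_{\mathcal X}(x)}{n+1}\qquad(x\in\mathbb R^n).$$

The farthest points of $\mathcal E$ and the volume ratios are therefore unchanged. Hence Theorem 4.4 applies to runs from $\hat{\mathcal P}$.

Next, we make the initialization return $\hat{\mathcal P}$. At step $i\le p$, take a functional $F$ on $\mathbb R^n$ that exposes $x^i$. Extend it so that

$$F(z^l)=F(x^l)\quad(l<i),\qquad F(z^i)<\min_{\mathcal S}F,\qquad F(z^l)=0\quad(l>i).$$

The origin is interior to $\mathcal S$ in $\mathbb R^n$. Therefore the unique maximizer of $F$ is $x^i$, and its unique minimizer is $z^i$. It also vanishes on the earlier differences $x^l-z^l$.

In the last $n$ steps, use the coordinate functionals of Lemma 5.1, extended by $F(z^l)=F(x^l)$ for all $l$. The only ties are between a point $x^l$ and its partner $z^l$, and they do not affect the span of the differences. The output is $\hat{\mathcal P}$.

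Finally, write each input set as $c+M\mathcal B$, where $\mathcal B$ is the unit ball and $M\succeq0$. Replace it by the full-dimensional ellipsoid $c+(M+\tau I)\mathcal B$, with $\tau>0$. In the initialization, project each of the above directions onto the orthogonal complement of the differences already found. By induction on the steps, the spans and the directions converge to the unperturbed ones as $\tau\to0$. The output converges to $\hat{\mathcal P}$ in the Hausdorff distance.

Suppose that, along a sequence $\tau\to0$, some run reaches an $\epsilon$-core set at an iteration $k<q^L$. Pass to a subsequence on which $k$ is fixed, the iterations that add a point from the perturbation of $\mathcal E$ are fixed, and those points converge. Every other added point is within $\tau$ of $\hat{\mathcal P}$, so the working sets converge as well.

By Lemma 2.1(iii), each of the limiting points is a farthest point of $\mathcal E$ for the corresponding limiting working set. Delete the iterations that add no point from the perturbation of $\mathcal E$. In the limit, we obtain a run from $\hat{\mathcal P}$ that reaches an $\epsilon$-core set at an iteration with index less than $q^L$. This contradicts Theorem 4.4. Hence every sufficiently small $\tau$ gives the required instance. $\square$

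*Remark 2.* In Theorem 5.2, every fixed polynomial in the dimension and in $m$ is $\epsilon^{-o(1)}$. Together with Proposition 2.2, this shows that Algorithm 2.1, started from an arbitrary output of the initialization, has a worst-case bound $\mathrm{poly}(m,n)\,\epsilon^{-\alpha}$ for $\epsilon\in(0,1)$ if and only if $\alpha\ge1$.

## 6. Concluding remarks

Solving the subproblems exactly, retaining every point, and adding a farthest point from every ellipsoid do not improve the exponent of $1/\epsilon$ in the bound of [20], as long as the dependence on $m$ and $n$ is to remain polynomial. On a finite input, column generation solves at most as many subproblems as there are points. A single ellipsoid added to the input can make the number exponential in the dimension.

Several questions are not settled here. Our dimension grows, slowly, as $\epsilon$ decreases, so the results do not give a rate in fixed dimension. We have not tried to determine the best power of $n$, and Theorem 5.2 does not cover an initialization with random directions. Finally, the proof uses the fact that the ellipsoid $\mathcal E$ contributes only one point per iteration. For concentric inputs, one could add a point along every generalized eigenvector on which containment fails. It would be interesting to know whether this rule admits a bound polynomial in $m$, $n$, and $\log(1/\epsilon)$.

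## REFERENCES

[1] S. Ahipaşaoğlu, S. Cipolla, and J. Gondzio, *A column generation approach to exact experimental design*, arXiv:2507.03210, 2025.

[2] S. D. Ahipaşaoğlu, P. Sun, and M. J. Todd, *Linear convergence of a modified Frank–Wolfe algorithm for computing minimum-volume enclosing ellipsoids*, Optim. Methods Softw., 23 (2008), pp. 5–19.

[3] K. Ball, *Ellipsoids of maximal volume in convex bodies*, Geom. Dedicata, 41 (1992), pp. 241–250.

[4] A. Bhaskara, S. Mahabadi, and A. Vakilian, *Tight bounds for volumetric spanners and applications*, arXiv:2310.00175, 2023.

[5] K. L. Clarkson, *Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm*, ACM Trans. Algorithms, 6 (2010), article 63.

[6] J. A. De Loera, J. Haddock, and L. Rademacher, *The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential*, arXiv:1710.02608, 2017.

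[7] B. Grimmer and N. Liu, *Lower bounds for linear minimization oracle methods optimizing over strongly convex sets*, arXiv:2602.22608, 2026.

[8] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta, *Lower bounds for Frank–Wolfe on strongly convex sets*, arXiv:2602.04378, 2026.

[9] M. Jaggi, *Revisiting Frank–Wolfe: Projection-free sparse convex optimization*, in Proceedings of the 30th International Conference on Machine Learning, 2013, pp. 427–435.

[10] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York, 1948, pp. 187–204.

[11] D. B. Johnson, *A note on Dijkstra's shortest path algorithm*, J. ACM, 20 (1973), pp. 385–388.

[12] W. H. Kautz, *Unit-distance error-checking codes*, IRE Trans. Electron. Comput., EC-7 (1958), pp. 179–180.

[13] J. E. Kelley, Jr., *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math., 8 (1960), pp. 703–712.

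[14] L. G. Khachiyan, *Rounding of polytopes in the real number model of computation*, Math. Oper. Res., 21 (1996), pp. 307–320.

[15] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, New York, 1972, pp. 159–175.

[16] P. Kumar and E. A. Yıldırım, *Minimum-volume enclosing ellipsoids and core sets*, J. Optim. Theory Appl., 126 (2005), pp. 1–21.

[17] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[18] J. Schmid, P. Seufert, and M. Bortz, *Adaptive discretization algorithms for locally optimal experimental design*, arXiv:2406.01541, 2024.

[19] P. Sun and R. M. Freund, *Computation of minimum-volume covering ellipsoids*, Oper. Res., 52 (2004), pp. 690–706.

[20] E. A. Yıldırım, *On the minimum volume covering ellipsoid of ellipsoids*, SIAM J. Optim., 17 (2006), pp. 621–641.
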